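# Sublinear Time Stochastic Greedy Recovery For Multiple Measurement Vectors: A Square Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple measurement vector (MMV) problem, $L$ signals with a common support of size $k$ are recovered from their images under one $m\times n$ sensing matrix. Stochastic greedy algorithms have been observed to run faster when they treat the signals jointly, but it has been unclear whether joint sparsity makes the problem itself computationally easier. We show that recovering all $L$ signals can be polynomially cheaper than recovering a single one. We propose a stochastic greedy algorithm for any sensing matrix with bounded restricted condition number and entries of size $O(1/\sqrt m)$. If every $r$ nonzero rows of the signal matrix are independent, it recovers the signals exactly after reading an expected $O(nk\log(2k/r)/\sqrt r+mk)$ entries of the sensing matrix. The algorithm is stable under noise. For large $n$, fast matrix multiplication gives nearly the same bound on its running time. We then prove that the square root is optimal. For Gaussian matrices and signals, with $m\asymp k\log n$ and $L\lesssim k/\log^3n$, every adaptive algorithm must read $nk/\sqrt L$ entries up to logarithmic factors, even without noise.

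## 1. Introduction

The single measurement vector (SMV) problem asks for a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries, given a sensing matrix $A\in\mathbb R^{m\times n}$ and the measurements $Ax$. In array processing, medical imaging and multi-response regression, one observes many such vectors with the same support. This leads to the MMV model [6]

$$Y=AX+E,\qquad X\in\mathbb R^{n\times L}\text{ has at most }k\text{ nonzero rows},\tag{1}$$

where $E$ is noise. A *concatenated* algorithm solves (1) by applying an SMV algorithm to each column of $Y$.

Much is known about the number of measurements that a joint algorithm can save. Simultaneous greedy pursuits [25] and distributed compressive sensing [2] were followed by rank aware methods [7], whose guarantees improve with the rank of $X$ [3, 14], and by message passing methods that approach the oracle sampling rate as $L$ grows [8]. These methods correlate a residual with the whole matrix $A$, so they read $mn\ge nk$ entries.

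Stochastic greedy algorithms [18] aim to save computation by using part of the data at each iteration. Qin et al. [20] extended them to the MMV problem, as MStoIHT and MStoGradMP, and found them to be faster in experiments than their concatenated counterparts. The accompanying analysis gives contraction coefficients that differ by constant factors. However, that analysis compares upper bounds for particular algorithms, and the gain does not grow with $L$. It leaves open whether joint recovery is faster than *every* concatenated method, and by how much.

In this paper, we answer both questions. We count the entries of $A$ that an algorithm reads, which is a lower bound on its running time. Our results are as follows.

1. The proposed MMV Stochastic Cross Matching Pursuit (MStoCrossMP) reads about $nk/\sqrt r$ entries when the nonzero rows of $X$ are spread over $r$ dimensions (Theorem 5.3). The matrix, the signal and the noise are all deterministic. Without noise, the bound does not depend on the magnitudes or the conditioning of the rows of $X$. For each $\gamma>0$ and large $n$, the running time can be made about $n(k/\sqrt r)^{1+\gamma}$.
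2. In the noiseless Gaussian model with $m\asymp k\log n$ and $L\lesssim k/\log^3n$, no algorithm finds even one eighth of the support from fewer than $nk/\sqrt L$ entries, up to logarithmic factors (Theorem 6.4). The algorithm may see all of $Y$, choose the entries adaptively, and use unlimited computation.

Thus the total cost *decreases* as signals are added, at the rate $1/\sqrt L$ (Corollary 7.1). To our knowledge, no earlier algorithm for deterministic signals and general restricted isometry matrices reads polynomially fewer than $nk$ entries, and no lower bound with this dependence on $L$ was known.

**Organization.** Section 2 fixes notation and reviews related work. Section 3 presents MStoCrossMP, and Section 4 develops its batched screening step. Section 5 analyzes its convergence and cost. The lower bound is proved in Section 6, with one lemma deferred to the Appendix. Section 7 compares joint and concatenated recovery in distributed compressive sensing, and Section 8 concludes.

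## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$. We write $a_j$ for the $j$-th column of $A$, $A_J$ for the columns of $A$ indexed by $J$, and $X_J$ for the rows of $X$ indexed by $J$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1. Row Sparsity and Spread

Throughout, $S$ is the set of nonzero rows of $X$, and $|S|\le k$. High rank alone cannot make (1) easy, since a block diagonal signal made of $I_{r-1}$ and one vector contains an SMV problem of sparsity $k-r+1$. The rank has to be distributed over the rows.

**Definition 2.1.** Let $1\le r\le k$ and $\eta\ge0$. The matrix $X$ is *$(r,\eta)$-spread* if, for every $J\subseteq S$ with $\|X_J\|_F>2\eta$, every matrix within Frobenius distance $\eta$ of $X_J$ has rank at least $r|J|/k$.

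There are three basic examples.

(a) Every $X$ is $(1,\eta)$-spread for every $\eta$.

(b) If every set of at most $r$ nonzero rows is linearly independent, with $r$ an integer, then $X$ is $(r,0)$-spread. Indeed, $\min(|J|,r)\ge r|J|/k$. For generic nonzero rows one can take $r=\min(L,k)$.

(c) If every nonzero row has squared norm at least $(2r/k)\|X\|^2$, then $X$ is $(r,\eta)$-spread for every $\eta$. By the Eckart–Young theorem, an approximation of rank $\ell$ with error below $\|X_J\|_F/2$ requires $\ell\|X\|^2\ge\frac34\|X_J\|_F^2$.

### 2.2. Cost Model and Standard Facts

An algorithm receives $Y$ and may read entries of $A$ in any adaptive order. It has no other access to $A$, and an entry that has been read may be stored. Running time is measured in real arithmetic. We assign polynomial cost to a singular value decomposition and unit cost to a uniform random draw.

For an $N\times M$ matrix $G$ with independent standard Gaussian entries, we use the following bounds [12, Section 10]:

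$$\mathbb P\big(\|G\|>\sqrt N+\sqrt M+y\big)\le e^{-y^2/2}\qquad(y\ge0),\tag{2}$$

$$\mathbb P\big(\sigma_{\min}(G)\le u\sqrt N/(2e)\big)\le u^{N/2}\qquad(0<u\le1,\ N\ge\max(2M,8)).\tag{3}$$

We also use rectangular matrix multiplication [16, 13]. For each $\gamma\in(0,1)$ there is an integer $p$ such that

$$\text{a }b^p\times b\text{ matrix and a }b\times b\text{ matrix can be multiplied in }O_\gamma(b^{p+1+\gamma})\text{ operations.}\tag{4}$$

For $\gamma=0.81$, Strassen's algorithm [24] gives (4) with $p=1$.

### 2.3. Related Work

Rakotomamonjy et al. [21] and Saad et al. [23] treat the selection step of matching pursuit as a bandit problem, so that unpromising columns are read only in part. Learning from partially observed attributes [4] has a similar access model. These works concern a single response. Sublinear time decoders such as [11] require a specially designed matrix.

The closest precedents for the square root concern random signals. Ramesh et al. [22] show that when each signal has its own matrix with $b<k/2$ rows, about $(k/b)^2\log n$ signals are necessary and sufficient to find the support. All $L$ matrices are read in that model. With a shared matrix, uncorrelated sources and sufficiently many snapshots, covariance methods find the support from about $\sqrt k$ rows [19, 9]. Our upper bound needs no statistical model for the sources. Our lower bound allows the algorithm to choose entries from a matrix that has more than enough rows to determine $X$.

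Several ingredients are borrowed. Orthonormalizing the residual is the rank aware principle of Davies and Eldar [7]. Estimating a squared norm by inner products of independent samples is standard in high dimensional statistics [5, 15]. Discarding coordinates by sequential tests follows [17], and fast matrix multiplication was used to detect correlations in [26]. The last step of the Appendix adapts the Gaussian distinguishing argument of Aaronson and Ambainis [1].

## 3. Proposed Stochastic Greedy Algorithm

Like MStoGradMP, the algorithm alternates between enlarging a candidate support and solving least squares on it. It takes a noise bound $\varepsilon\ge\|E\|_F$ and two parameters $\kappa,\mu\ge1$ of the sensing matrix, specified in Assumption 1 below. It does not need to know $r$.

We first equalize the singular values of the residual, as far as the noise permits. Let $R=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition with all $\sigma_i>0$, and suppose $\|R\|_F>2\varepsilon$. If $\varepsilon>0$, define

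$$\operatorname{cap}_\varepsilon(R)=\sum_i\min(\sigma_i/\beta,1)\,u_iv_i^T,\qquad\text{where }\beta\in(0,\|R\|)\text{ solves }\sum_i\min(\sigma_i,\beta)^2=4\varepsilon^2.\tag{5}$$

If $\varepsilon=0$, let $\operatorname{cap}_0(R)=\sum_iu_iv_i^T$. In either case $U=\operatorname{cap}_\varepsilon(R)$ has $\|U\|=1$. We call

$$d=\|U\|_F^2\ge1\qquad\text{and}\qquad s_j=\|U^Ta_j\|^2$$

the *dimension* of the residual and the *score* of column $j$. The subroutine $\operatorname{Screen}(U,\lambda)$ of Section 4 looks for the columns with score at least $\lambda$. We choose $\lambda$ at random, so that a column with a significant score is selected with probability proportional to that score.

> **Algorithm 1.** MMV Stochastic Cross Matching Pursuit (MStoCrossMP)
>
> **Input:** $Y,k,\kappa,\mu,\varepsilon$. **Output:** $\widehat X$.
>
> **Initialize:** $\Lambda=\emptyset$ and $K=\lceil30\kappa k\rceil$. Repeat the following steps.
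>
> 1. *Estimate:* let $B$ minimize $\|Y-AB\|_F$ among matrices with row support in $\Lambda$, and let $R=Y-AB$.
> 2. *Stop:* if $\|R\|_F\le7\sqrt\kappa\,\varepsilon$, keep the $k$ largest rows of $B$ and return the result.
> 3. *Equalize:* let $U=\operatorname{cap}_\varepsilon(R)$, $d=\|U\|_F^2$ and $\lambda_0=d/(4\kappa k)$.
> 4. *Identify:* draw $u$ uniformly from $[0,1]$, and let $\lambda=\max(u,\lambda_0)$ and $\Gamma=\operatorname{Screen}(U,\lambda)$.
> 5. *Merge:* replace $\Lambda$ by $\Lambda\cup\Gamma$. If now $|\Lambda|>K$, reset $\Lambda=\emptyset$.

## 4. Batched Screening

For a batch $\tau$ of $b$ independent uniform row indices, the $j$-th row of the stochastic gradient based on $U$ is, up to sign,

$$g_j(\tau)=\frac mb\sum_{i\in\tau}A_{ij}U_{i,\cdot}.$$

MStoGradMP ranks the rows of a stochastic gradient by their norms. For $b=1$ this ranking is that of the numbers $|A_{ij}|$, and it does not depend on the residual. More generally, $\|g_j(\tau)\|^2$ typically has a bias of order $d/b$, while the scores to be detected are of order $d/k$.

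We use the inner product of two independent stochastic gradients instead. It is unbiased, and for small scores its standard deviation is of order $\sqrt d/b$. A batch of size about $k/\sqrt d$ is therefore enough.

> **Algorithm 2.** Batched Screening, $\operatorname{Screen}(U,\lambda)$
>
> **Input:** $U,\lambda$. **Output:** $\Gamma$.
>
> **Initialize:** $b=\lceil100\mu^2\sqrt d/\lambda\rceil$, $\Gamma=[n]$, and counters $c_j=0$. Repeat the following *vote* $\lceil2\log n\rceil$ times.
>
> 1. Draw two fresh independent batches $\tau,\tau'$ of size $b$.
> 2. For each $j\in\Gamma$, add $1$ to $c_j$ if $\langle g_j(\tau),g_j(\tau')\rangle\ge\lambda/2$, and subtract $1$ otherwise.
> 3. Remove from $\Gamma$ every $j$ with $c_j<0$.

**Lemma 4.1.** *Suppose that $|A_{ij}|\le\mu/\sqrt m$ for all $i,j$, and that $\|U\|=1$.*

*(a) If $s_j\ge\lambda$, then $j$ is returned with probability at least $8/9$.*

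*(b) If $s_j\le\lambda/4$, then $j$ is returned with probability at most $1/n$, and it takes part in at most $5/2$ votes in expectation.*

*Proof.* Viewed as a column vector, $g_j(\tau)$ has mean $v=U^Ta_j$ and covariance

$$V\preceq\frac mb\sum_{i=1}^mA_{ij}^2\,U_{i,\cdot}^TU_{i,\cdot}\preceq\frac{\mu^2}bU^TU.$$

Hence $Z=\langle g_j(\tau),g_j(\tau')\rangle$ has mean $s_j$. Since $\|U^TU\|_F^2\le d$ and $d\ge1$,

$$\operatorname{Var}Z=2v^TVv+\|V\|_F^2\le\frac{2\mu^2s_j}b+\frac{\mu^4d}{b^2}\le\frac{s_j\lambda}{50}+\frac{\lambda^2}{10^4}.$$

Apply Chebyshev's inequality with deviation $s_j/2$ in case (a) and $\lambda/4$ in case (b). Each vote is positive with probability at least $0.9$ in the first case and at most $0.1$ in the second. Successive votes for a fixed column are independent.

In case (a), the counter ever reaches $-1$ with probability at most $0.1/0.9$. In case (b), Markov's inequality for $3^{c_j}$ shows that $j$ survives $\ell$ votes with probability at most $(0.1\cdot3+0.9/3)^\ell=0.6^\ell$. Finally, $\sum_{\ell\ge0}0.6^\ell=5/2$ and $0.6^{2\log n}\le1/n$. ∎

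## 5. Convergence Analysis

We analyze Algorithm 1 under the following assumption.

**Assumption 1.** With $K=\lceil30\kappa k\rceil$, the sensing matrix satisfies:

(a) $\kappa^{-1}\|z\|^2\le\|Az\|^2\le\|z\|^2$ for every $z$ with at most $K+k$ nonzero entries;

(b) $|A_{ij}|\le\mu/\sqrt m$ for all $i,j$.

Part (a) is restricted strong convexity and smoothness of the least squares loss. The condition number $\kappa$ need not be close to one.

**Lemma 5.1.** *Suppose that Assumption 1 holds, that $\|E\|_F\le\varepsilon$, and that $X$ is $(r,3\sqrt\kappa\,\varepsilon)$-spread. Consider an iteration that does not stop, and let $J=S\setminus\Lambda$. Then*

$$\sum_{j\in J}s_j\ge\frac{3d}{4\kappa},\qquad\frac{r|J|}k\le d\le\frac{4\kappa k}3.$$

*Moreover, at most $K$ columns have $s_j>\lambda_0/4$, and their scores sum to at most $d$.*

*Proof.* Let $P$ project onto the orthogonal complement of the range of $A_\Lambda$, and let $M=PA_J$. For any $z$, we have $Mz=A_Jz-A_\Lambda z'$ for some $z'$. Since $|\Lambda|\le K$, Assumption 1(a) puts the singular values of $M$ in $[\kappa^{-1/2},1]$. Also $R=MX_J+PE$, so

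$$\|X_J\|_F\ge\|R\|_F-\varepsilon>6\sqrt\kappa\,\varepsilon.\tag{6}$$

Let $\Pi$ project onto the range of $M$. If $\varepsilon>0$, then (5) gives $U=RW$ with $\|W\|\le1/\beta$, and $d=4\varepsilon^2/\beta^2$. Thus

$$\|(I-\Pi)U\|_F^2\le\|EW\|_F^2\le d/4.$$

If $\varepsilon=0$, then $(I-\Pi)U=0$. In both cases $PU=U$, so

$$\sum_{j\in J}s_j=\|M^TU\|_F^2\ge\kappa^{-1}\|\Pi U\|_F^2\ge\frac{3d}{4\kappa}.$$

Since $s_j\le\|a_j\|^2\le1$, this also gives $d\le4\kappa k/3$.

Let $R'$ be the part of $R$ with singular values at least $\beta$, with $R'=R$ if $\varepsilon=0$. Then $\operatorname{rank}R'\le d$ and $\|R-R'\|_F\le2\varepsilon$. It follows that

$$\|X_J-M^\dagger R'\|_F=\|M^\dagger(R-R'-PE)\|_F\le3\sqrt\kappa\,\varepsilon.$$

Together with (6) and Definition 2.1, this gives $d\ge r|J|/k$.

Finally, any set $T$ of at most $K$ columns has total score $\|A_T^TU\|_F^2\le d$. Since $K\lambda_0/4>d$, there cannot be $K$ scores above $\lambda_0/4$. The last claim follows. ∎

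Call the iterations from $\Lambda=\emptyset$ up to the next stop or reset an *attempt*. Call a column *exceptional* in an iteration if $s_j>\lambda/4$ or $j\in\Gamma$. The next lemma charges the cost of each iteration to the support indices that it finds.

**Lemma 5.2.** *Under the hypotheses of Lemma 5.1, an iteration of dimension $d$ has at most $5d$ exceptional columns in conditional expectation. Let $d_1,d_2,\dots$ be the dimensions in one attempt. For every nonincreasing function $f:(0,4\kappa k/3]\to[0,\infty)$,*

$$\mathbb E\sum_td_tf(d_t)\le3\kappa k\int_0^1f(ry)\,dy.\tag{7}$$

*Proof.* Condition on the start of an iteration. The probability that $\lambda<4s_j$ is at most $4s_j$, and it vanishes unless $s_j>\lambda_0/4$. By Lemmas 5.1 and 4.1(b), the expected number of exceptional columns is at most $4d+1\le5d$.

If $s_j\ge\lambda_0$, then $\mathbb P(\lambda\le s_j)=s_j$. The indices of $J$ with $s_j<\lambda_0$ have total score at most $k\lambda_0=d/(4\kappa)$. Therefore the number $\Delta=|J\cap\Gamma|$ of newly found support indices satisfies

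$$\mathbb E\Delta\ge\frac89\Big(\frac{3d}{4\kappa}-\frac d{4\kappa}\Big)\ge\frac d{3\kappa}.$$

Using $d_t\ge r|J_t|/k$, we obtain

$$\mathbb E\sum_td_tf(d_t)\le3\kappa\,\mathbb E\sum_t\Delta_tf(r|J_t|/k)\le3\kappa\sum_{i=1}^kf(ri/k).$$

The last inequality holds because the integer intervals $(|J_t|-\Delta_t,|J_t|]$ are disjoint. Comparing the sum with an integral proves (7). ∎

**Theorem 5.3 (MStoCrossMP).** *Let $Y=AX+E$, where $A$ satisfies Assumption 1, $\|E\|_F\le\varepsilon$, and $X$ has at most $k$ nonzero rows and is $(r,3\sqrt\kappa\,\varepsilon)$-spread. Then Algorithm 1 stops after at most $6\kappa(k/r)\log(er)$ calls to Screen in expectation, and its output satisfies*

$$\|\widehat X-X\|_F\le16\kappa\varepsilon.$$

*The expected number of entries of $A$ that it reads is at most*

$$C\,n\,\frac{\mu^2\kappa k}{\sqrt r}\log\frac{2\kappa k}r+C\kappa km.\tag{8}$$

*For each $\gamma\in(0,1)$, it can be implemented in expected time*

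$$C_\gamma\,n\Big(\frac{\mu^2\kappa k}{\sqrt r}\Big)^{1+\gamma}\log\frac{2\kappa k}r+\operatorname{poly}_\gamma(m,L,k,\kappa,\mu,\log n).\tag{9}$$

*Proof.* Taking $f=1$ in (7) gives $\mathbb E\sum_td_t\le3\kappa k$. An attempt therefore ends almost surely and has at most $15\kappa k\le K/2$ exceptional columns in expectation. By Markov's inequality, it ends in a reset with probability at most $1/2$. Attempts are independent and identically distributed, so every expected total cost is at most twice that of one attempt. Taking $f(d)=\min(1,1/d)$ in (7) gives the bound on the number of calls.

At termination, $B-X$ has at most $K+k$ nonzero rows and $\|A(B-X)\|_F\le8\sqrt\kappa\,\varepsilon$. Hence $\|B-X\|_F\le8\kappa\varepsilon$. Keeping the $k$ largest rows at most doubles the error.

Next we bound the batch sizes. Let $0\le\gamma<1$. We have $b\le101\mu^2\sqrt d/\lambda$ and $\mathbb E\lambda^{-1}=\log(e/\lambda_0)$. Since $\lambda\ge\lambda_0$, conditionally on the start of the iteration,

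$$\mathbb E\,b^{1+\gamma}\le C\mu^{2+2\gamma}(\kappa k)^\gamma\,d\,f(d),\qquad f(d)=d^{-(1+\gamma)/2}\log\frac{4e\kappa k}d.$$

This $f$ is nonincreasing and integrable at zero. By (7),

$$\mathbb E\sum_tb_t^{1+\gamma}\le C_\gamma\Big(\frac{\mu^2\kappa k}{\sqrt r}\Big)^{1+\gamma}\log\frac{2\kappa k}r.\tag{10}$$

Given $\lambda$, Lemma 4.1(b) shows that screening reads an expected $5b$ entries at most from each column with $s_j\le\lambda/4$. Each exceptional column costs at most $m$ distinct entries, and least squares uses only columns that were exceptional. Thus (10) with $\gamma=0$ proves (8).

For the running time, let $A_{\tau,\Gamma}$ be the submatrix with rows $\tau$ and columns $\Gamma$, and let $U_\tau$ consist of the rows $\tau$ of $U$. The statistics in one vote are the diagonal entries of

$$(m/b)^2A_{\tau,\Gamma}^T\,(U_\tau U_{\tau'}^T)\,A_{\tau',\Gamma}.$$

Form the middle $b\times b$ matrix, and multiply $A_{\tau,\Gamma}^T$ by it in blocks of $b^p$ rows using (4). The diagonal then takes $|\Gamma|$ inner products. The total cost is $O_\gamma(|\Gamma|b^{1+\gamma}+b^{p+1+\gamma}+b^2L)$.

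Summed over the votes, columns with $s_j\le\lambda/4$ contribute an expected $O_\gamma(nb^{1+\gamma})$. There are at most $K$ other columns, and $b\le C\mu^2\kappa k$. All remaining work therefore fits in the polynomial term, and (10) proves (9). ∎

**Remark.** By example (a) of Section 2.1, the error bound holds for every row sparse signal. The spread affects only the cost. Suitably scaled random sign matrices with $m\ge Ck\log(en/k)$ satisfy Assumption 1 with $\kappa=3$ and $\mu=1$, with high probability [10, Chapter 9]. For these matrices and $r\asymp k$, the leading term of (8) is $O(n\sqrt k)$. Strassen's algorithm already makes the leading term of (9) $O(nk^{0.91})$.

## 6. Complexity Lower Bound

In the *Gaussian model*, $A$ has independent $N(0,1)$ entries, $S$ is a uniformly random $k$-subset of $[n]$, and $X_S$ has independent $N(0,1)$ entries. These three objects are independent, and $Y=AX$.

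We want to show that a support column looks like any other column until about $k/\sqrt L$ of its entries have been read. The usual device is to reveal the other support columns and their coefficients. That fails here, because without noise their contribution could be subtracted exactly. We show instead that the unread part of the problem acts as white noise, however the reading is adapted.

### 6.1. Unread Entries as Noise

**Lemma 6.1.** *Let $(Z,(\xi_e)_{e\in\mathcal I})$ be a finite centered Gaussian vector in which the $\xi_e$ are independent with unit variance. Let $\mathcal M$ be a nonempty family of subsets of $\mathcal I$ that is closed under taking subsets. Suppose that $\nu>0$ and*

$$\operatorname{Cov}(Z\mid\xi_\Omega)\succeq2\nu I\qquad\text{for every }\Omega\in\mathcal M.$$

*Then there is a simulator that draws a vector $Z^\circ$ and answers queries $e\in\mathcal I$, with the following property. Take any adaptive strategy whose set of queries stays in $\mathcal M$. Give it $Z^\circ+\sqrt\nu\,G_0$, where $G_0$ is an independent standard Gaussian vector hidden from the simulator, and let the simulator answer. Then its transcript has the same law as when it is given $Z$ and the answers $\xi_e$.*

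*Proof.* For $\Omega\in\mathcal M$, let $p_\Omega$ be the density of $(Z,\xi_\Omega)$. Subtract $\nu I$ from the $Z$-block of its covariance. The Schur complement remains positive definite, so the result is the covariance of a centered Gaussian density $\tilde p_\Omega$. These densities are consistent under taking marginals. If $\phi_\nu$ is the density of $\sqrt\nu\,G_0$, then

$$p_\Omega(z,\alpha)=\int\tilde p_\Omega(z^\circ,\alpha)\,\phi_\nu(z-z^\circ)\,dz^\circ.$$

The simulator draws $Z^\circ$ from $\tilde p_\emptyset$. When $\Omega$ has been read, it answers a new query $e$ from the conditional density $\tilde p_{\Omega\cup\{e\}}/\tilde p_\Omega$.

Fix the randomness of the strategy. The conditional densities telescope, so the joint density of $Z^\circ$, the input $z$ and the answers $\alpha$ is $\phi_\nu(z-z^\circ)\tilde p_\Omega(z^\circ,\alpha)$. The final set $\Omega$ depends only on $z$ and $\alpha$. Integrating out $z^\circ$ gives $p_\Omega(z,\alpha)$, which is the density of the true transcript. ∎

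The densities $\tilde p_\Omega$ need not be marginals of any distribution on all the variables. This is what allows the lemma to apply to noiseless data.

Now list $S$ in a uniformly random order. Let $j_*$ be its first element, $S_1$ the next $\lfloor k/2\rfloor$ elements, and $S_2$ the rest. Put

$$Z=A_{S_1}X_{S_1}+A_{S_2}X_{S_2}.$$

Conditionally on $A_{S_1}$ and $X_{S_2}$, the matrix $Z$ and the entries of $A_{S_2}$ are jointly centered Gaussian. Let $h=\lceil k/8\rceil$. For an integer $q\ge1$, let $\mathcal M_q$ consist of the sets of positions in $A_{S_2}$ in which at most $h$ columns contain $q$ or more positions.

**Lemma 6.2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that $32\le k\le m$, $\max(L,q)\le k/8$ and $q\log m\le k$. With probability at least $1-4e^{-k/2}$ over $(A_{S_1},X_{S_2})$, the hypothesis of Lemma 6.1 holds for $Z$, the entries of $A_{S_2}$, the family $\mathcal M_q$, and*

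$$\nu=\frac{c_0^4k^2}{38m}.\tag{11}$$

*Proof.* Write $A_1=A_{S_1}$ and take $c_0=e^{-24}/(4e)$. Consider the event on which:

- $\|A_1\|\le3\sqrt m$ and $\|X_{S_2}\|\le3\sqrt k$;
- $\sigma_{\min}(X_J)\ge c_0\sqrt k$ for every $J\subseteq S_2$ with $|J|\ge k/4$;
- $\|A_1^Tz\|\ge c_0\sqrt k\,\|z\|$ for every $z\in\mathbb R^m$ with at most $q$ nonzero entries.

By (2), the first condition fails with probability at most $2e^{-k/2}$. The other two concern at most $2^k+m^q\le2e^k$ Gaussian submatrices. By (3) with $u=e^{-24}$, each submatrix fails with probability at most $e^{-3k}$. The event therefore has the stated probability.

On this event, let $z\in\mathbb R^m$ and $T\subseteq[m]$ with $|T|\le q$. Then $c_0\sqrt k\,\|z_T\|\le\|A_1^Tz\|+3\sqrt m\,\|z_{T^c}\|$, and so

$$c_0^2k\|z\|^2\le2\|A_1^Tz\|^2+19m\|z_{T^c}\|^2.\tag{12}$$

Fix $\Omega\in\mathcal M_q$, and let $T_j$ be its set of rows in column $j$. Write $x_j^T$ for row $j$ of $X$. For $\Theta\in\mathbb R^{m\times L}$, the variance of $\langle\Theta,Z\rangle$ given the entries in $\Omega$ is

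$$\mathcal V=\|A_1^T\Theta\|_F^2+\sum_{j\in S_2}\|(\Theta x_j)_{T_j^c}\|^2.$$

The set $J=\{j\in S_2:|T_j|<q\}$ has at least $k/2-1-h\ge k/4$ elements. Apply (12) with $z=\Theta x_j$ and $T=T_j$, and sum over $j\in J$. This gives

$$c_0^4k^2\|\Theta\|_F^2\le18k\|A_1^T\Theta\|_F^2+19m\sum_{j\in J}\|(\Theta x_j)_{T_j^c}\|^2\le19m\mathcal V.$$

Thus $\mathcal V\ge2\nu\|\Theta\|_F^2$. ∎

### 6.2. Testing One Column

The two lemmas above reduce the problem to one column in white noise. The factor $\sqrt L$ appears because the direction of that column's coefficient vector is unknown.

**Lemma 6.3.** *Let $a\in\mathbb R^m$, $x\in\mathbb R^L$ and $G_0\in\mathbb R^{m\times L}$ be independent and standard Gaussian. A tester receives a matrix $G$ and adaptively reads at most $q$ entries of $a$. Under $\mathbb P_0$ we have $G=G_0$, and under $\mathbb P_1$ we have $G=G_0+ax^T/\sqrt\nu$. For every $\delta>0$ there is $c_1\in(0,1)$ such that, if*

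$$\nu\le m,\qquad mL\le c_1\nu^2,\qquad q\le\frac{c_1\nu}{\sqrt L\log^{3/2}m},$$

*then the acceptance probabilities under $\mathbb P_0$ and $\mathbb P_1$ differ by at most $\delta$.*

The proof is in the Appendix.

**Theorem 6.4 (All algorithms).** *There is an absolute constant $c>0$ with the following property. Consider the Gaussian model with $k\le m$, $k\le cn$ and $1\le L\le ck^4/m^3$. Suppose that a randomized adaptive algorithm receives $Y$, reads at most*

$$Q=\frac{c\,nk}{\sqrt L}\cdot\frac k{m\log^{3/2}m}$$

*entries of $A$, and returns a set $\widehat S$ of at most $k$ indices. Then $\mathbb P(|\widehat S\cap S|\ge k/8)\le1/10$.*

*Proof.* Take $\delta=1/400$, let $c_1$ be given by Lemma 6.3, and let $\nu$ be given by (11). Set

$$q=\Big\lfloor\frac{c_1\nu}{\sqrt L\log^{3/2}m}\Big\rfloor.$$

The hypotheses imply $m\ge k\ge1/c$ and $L\le ck$. For small $c$, they also give $mL\le c_1\nu^2$. The number inside the floor is then at least $\sqrt{c_1m}/\log^{3/2}m\ge1$, so $q\ge1$ and $Q/q\le Ccn$. Since $\nu\le k/38$, Lemmas 6.2 and 6.3 both apply.

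Call a column *heavy* once $q$ of its entries have been read. Extend the algorithm so that, after choosing $\widehat S$, it makes every column of $\widehat S$ heavy. At most $Q/q+k$ columns ever become heavy. Let $\mathcal H$ be the event that $j_*$ becomes heavy while fewer than $h$ columns of $S_1\cup S_2$ are heavy.

If $|\widehat S\cap S|\ge k/8$, then at least $h$ support columns become heavy. The index $j_*$ is uniform in $S$, conditionally on $A$, $X$ and the entire run. Hence

$$\mathbb P(\mathcal H)\ge\tfrac18\,\mathbb P(|\widehat S\cap S|\ge k/8).\tag{13}$$

Let $\mathbb P'$ be the model in which row $j_*$ of $X$ is set to zero, so that $Y=Z$. In that model, conditionally on $A$, $X$ and the run, $j_*$ is uniform among the $n-k+1$ indices outside $S_1\cup S_2$. Thus

$$\mathbb P'(\mathcal H)\le\frac{Q/q+k}{n-k+1}\le Cc.\tag{14}$$

To compare the two models, condition on the ordered support, on the columns outside $S$, and on a pair $(A_{S_1},X_{S_2})$ for which the conclusion of Lemma 6.2 holds. We build a tester for Lemma 6.3, with $a=a_{j_*}$ and $x=x_{j_*}$. It draws $Z^\circ$ from the simulator of Lemma 6.1 and runs the algorithm on the input $Z^\circ+\sqrt\nu\,G$. It answers queries to $A_{S_2}$ with the simulator, queries to column $j_*$ by reading $a$, and all other queries from the fixed data.

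The tester accepts as soon as $\mathcal H$ occurs. It rejects if $h$ columns of $S_1\cup S_2$ become heavy first, or if the run ends. It therefore reads at most $q$ entries of $a$, and its queries to the simulator stay in $\mathcal M_q$.

Under $\mathbb P_1$, the input is $(Z^\circ+\sqrt\nu\,G_0)+ax^T$. Apply Lemma 6.1, treating $(a,x)$ as independent randomness of the strategy. The simulated run has exactly the conditional law of the true run on $Z+ax^T$, up to the stopping time. In the same way, under $\mathbb P_0$ it has the conditional law of the run under $\mathbb P'$. Lemma 6.3 now gives

$$\mathbb P(\mathcal H)\le\mathbb P'(\mathcal H)+\delta+4e^{-k/2}.$$

Combining this with (13) and (14) proves the theorem for small $c$. ∎

## 7. Distributed Compressive Sensing Application

We now consider distributed compressive sensing with a common support and a common Gaussian sensing matrix. In the Gaussian model, let $Q^*(L)$ be the smallest number of entries with which some algorithm recovers $X$ exactly with probability at least $2/3$.

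**Corollary 7.1 (Square root law).** *Let $m=\lceil C_0k\log n\rceil$ for a sufficiently large absolute constant $C_0$. If $1\le L\le ck/\log^3n$ and $n\ge Ck\sqrt L$, then*

$$\frac c{\log^{5/2}n}\cdot\frac{nk}{\sqrt L}\;\le\;Q^*(L)\;\le\;C\log^2n\cdot\frac{nk}{\sqrt L}.$$

*For each $\gamma\in(0,1)$ there is $\alpha>0$ such that, if also $k\le n^\alpha$, all $L$ signals can be recovered with probability at least $2/3$ in time $O_\gamma(n(k/\sqrt L)^{1+\gamma}\log^3n)$. By contrast, every concatenated algorithm with this success probability needs a budget of $cnk/\log^{5/2}n$ entries, and at least as much time, for the first signal alone.*

*Proof.* With probability at least $0.9$, the matrix $A/\sqrt m$ has restricted isometry constant at most $1/2$ at order $91k$ [10, Chapter 9], and $\max_{i,j}|A_{ij}|\le C\sqrt{\log n}$. On this event, $\sqrt{2/(3m)}\,A$ satisfies Assumption 1 with $\kappa=3$ and $\mu^2=C\log n$. Almost surely, $X$ is $(L,0)$-spread.

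Apply Theorem 5.3 with $\varepsilon=0$, and abort at ten times the bound on the expected cost. The last term of (8) is absorbed because $n\ge k\sqrt L$. The last term of (9) is $O_\gamma(n)$ when $\alpha$ is small enough. This proves the upper bounds.

The lower bound on $Q^*(L)$ is Theorem 6.4. A concatenated algorithm computes its first column from $Y_{\cdot,1}$ and entries of $A$, so that computation is subject to the lower bound on $Q^*(1)$. ∎

**Remark.** Let $k$ be a small fixed power of $n$, and let $L=k^\theta$ with $0<\theta<1$. Then joint recovery of all the signals takes $nk^{1-\theta/2+o(1)}$ entries. Recovering one of them from its own measurements takes $nk^{1-o(1)}$ entries.

## 8. Conclusions

We have shown that joint sparsity lowers the computational cost of sparse recovery by the square root of the number of independent signals. The gain is achieved by a stochastic greedy algorithm under deterministic assumptions, and no algorithm gains more in the Gaussian model, up to logarithmic factors. In particular, the advantage of joint over concatenated recovery is a property of the problem.

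Several questions remain. The bounds in Corollary 7.1 differ by a power of $\log n$, and the lower bound does not cover $L$ above order $k/\log^3n$. Our analysis is limited to the least squares loss. Finally, the results are theoretical. The entry bound (8) holds with ordinary arithmetic, but the time bound (9) relies on fast matrix multiplication, which is not practical for small $\gamma$.

## Appendix

### A. Proof of Lemma 6.3

It suffices to prove that the difference in acceptance probabilities tends to zero along every sequence of parameters and testers with

$$\nu\le m,\qquad\zeta:=\frac{mL}{\nu^2}\to0,\qquad\frac{q\sqrt L\log^{3/2}m}\nu\to0.$$

Since $L/m\le\zeta$, we have $m\to\infty$ and $q/m\to0$. Call two laws *close* if their total variation distance tends to zero. Put $w=\|a\|^2$ and $D=m+\nu$. We first replace the law of $a$ given $G$ by a Gaussian law, and then bound what adaptive reading reveals about its covariance.

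*Step 1: the marginal law of $G$.* Let $\mathcal A=\{\|a\|^2\|x\|^2\le\sqrt\zeta\,\nu^2\}$. Markov's inequality gives $\mathbb P(\mathcal A)\ge1-\sqrt\zeta$. Consider the likelihood ratio of $G$ under $\mathbb P_1(\cdot\mid\mathcal A)$ with respect to $\mathbb P_0$. With $(a',x')$ an independent copy of $(a,x)$, its second moment is

$$\mathbb P(\mathcal A)^{-2}\,\mathbb E\big[1_{\mathcal A}1_{\mathcal A'}e^{\langle a,a'\rangle\langle x,x'\rangle/\nu}\big]\le\mathbb P(\mathcal A)^{-2}\,\mathbb E\Big[1_{\mathcal A'}\Big(1-\frac{\|a'\|^2\|x'\|^2}{\nu^2}\Big)^{-1/2}\Big]\le(1-\sqrt\zeta)^{-5/2}.$$

Here we dropped $1_{\mathcal A}$ and integrated over $a$ and then $x$. The bound tends to one, so the laws of $G$ under $\mathbb P_0$ and $\mathbb P_1$ are close.

*Step 2: a rescaled signal.* Define $\mathbb P_2$ by conditioning $a$ on $w<D$ and setting $G=G_0+ax^T/\sqrt{D-w}$. Since $w-m=O_P(\sqrt m)$, we have

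$$\frac{D-w}\nu=1+O_P\big(\sqrt{\zeta/L}\big).$$

The total variation distance between $N(0,I_L)$ and $N(0,(1+y)I_L)$ is $O(\sqrt L\,|y|)$. Hence $\mathbb P_1$ and $\mathbb P_2$ are close as laws of $(a,G)$.

Under $\mathbb P_2$, given $a$, the columns of $G$ are independent centered Gaussians. Their covariance has inverse $I-aa^T/D$ and determinant $D/(D-w)$. The density of $a$ given $G$ is therefore proportional to

$$\exp\Big(-\frac w2+\frac{\|G^Ta\|^2}{2D}\Big)(D-w)_+^{L/2}.\tag{15}$$

*Step 3: a Gaussian approximation to (15).* Call $G$ *regular* if $\|G\|^2\le m+\nu/2$. We have

$$\sqrt{m+\nu/2}-\sqrt m\ge\frac\nu{5\sqrt m}=\frac{\sqrt L}{5\sqrt\zeta},$$

so by (2) a standard Gaussian $G$ is regular with probability tending to one. For regular $G$ and $\theta\in[L/(2\nu),2L/\nu]$, let

$$\Sigma_\theta=\big((1+\theta)I-GG^T/D\big)^{-1}.$$

At least $m-L$ eigenvalues of $\Sigma_\theta$ equal $(1+\theta)^{-1}$, and the others lie between that value and $4m/\nu$. Consequently,

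$$|\operatorname{Tr}\Sigma_\theta-m|\le6\zeta\nu,\qquad\operatorname{Tr}\Sigma_\theta^2\le(1+16\zeta)m.\tag{16}$$

For small $\zeta$, the continuous function $\theta(D-\operatorname{Tr}\Sigma_\theta)$ is below $L$ at the left endpoint and above $L$ at the right endpoint. Choose the smallest $\theta$ at which it equals $L$. This choice depends only on the singular values of $G$. Write $\Sigma=\Sigma_\theta$ and $w_0=\operatorname{Tr}\Sigma$.

The density (15) is proportional to the $N(0,\Sigma)$ density multiplied by

$$\psi=\big(e^y(1-y)_+\big)^{L/2},\qquad y=\frac{w-w_0}{D-w_0}.$$

The inequalities $1-y\le e^{-y}$ and $e^y\ge1+y$ give $1-Ly^2\le\psi\le1$. Under $N(0,\Sigma)$, (16) gives

$$L\,\mathbb Ey^2=\frac{2L\operatorname{Tr}\Sigma^2}{(D-w_0)^2}=O(\zeta).$$

Thus (15) is within total variation distance $1-\mathbb E\psi=O(\zeta)$ of $N(0,\Sigma)$.

Define $\mathbb P_3$ by drawing $G$ standard Gaussian and then $a\sim N(0,\Sigma)$, with $\Sigma=I$ and $w_0=m$ if $G$ is not regular. By Steps 1 to 3, the laws $\mathbb P_1$ and $\mathbb P_3$ are close.

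*Step 4: the entries of $\Sigma$.* Write $\Sigma=\rho(I+H)$, where $\rho=w_0/m$ and $\operatorname{Tr}H=0$. Under $\mathbb P_3$ we have $w-w_0=O_P(\sqrt m)$ by (16). We also have $w-m=O_P(\sqrt m)$, because $\mathbb P_3$ is close to $\mathbb P_1$. Hence

$$\rho-1=O_P(m^{-1/2}).\tag{17}$$

Moreover, $\rho\ge1/2$ by (16), and $\rho I$ is the multiple of the identity closest to $\Sigma$ in Frobenius norm. The eigenvalue bounds in Step 3 then give $\|H\|_F\le8m\sqrt L/\nu$.

For a fixed traceless symmetric $H$ and a standard Gaussian vector $g$, Bernstein's inequality gives $|g^THg|\le C\|H\|_F\log m$ and $\|g\|^2\ge m/2$, except with probability $O(m^{-3})$. The law of our random $H$ is invariant under orthogonal conjugation. So, for each fixed unit vector $v$, we have $|v^THv|\le C\sqrt L\log m/\nu$ with the same exceptional probability. Apply this to the $m^2$ vectors $e_i$ and $(e_i\pm e_{i'})/\sqrt2$, $i<i'$. With probability tending to one,

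$$\max_{i,i'}|H_{ii'}|\le\omega:=\frac{C\sqrt L\log m}\nu.\tag{18}$$

*Step 5: adaptive reading.* Fix the randomness of the tester and a matrix $G$ satisfying (18). We may assume that the tester reads exactly $q$ distinct entries, and that $q\omega\le1/4$. We first compare $a\sim N(0,I)$ with $a\sim N(0,I+H)$.

Suppose that the entries $a_T$ have been read, and that the next query is $i\notin T$. Under the second law, the answer is $N(\xi,1+\chi)$, where

$$\xi=H_{iT}a_T-H_{iT}(I+H_{TT})^{-1}H_{TT}a_T,\qquad\chi=H_{ii}-H_{iT}(I+H_{TT})^{-1}H_{Ti}.$$

Since $\|H_{TT}\|\le q\omega\le1/4$ and $\|H_{iT}\|\le\omega\sqrt q$, we obtain

$$|\xi|\le2\|H_{\cdot T}a_T\|_\infty,\qquad|\chi|\le2\omega.$$

Under the first law, each coordinate of $H_{\cdot T}a_T$ evolves as a martingale. Its increments are conditionally centered Gaussian with variance at most $\omega^2$. It is therefore subgaussian with variance parameter $q\omega^2$, and a union bound over the coordinates gives $\mathbb E\xi^2\le Cq\omega^2\log m$.

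For $|\chi|\le1/2$, the Kullback–Leibler divergence of $N(0,1)$ from $N(\xi,1+\chi)$ is at most $\xi^2+\chi^2$. By the chain rule, the divergence between the two transcripts is at most

$$Cq^2\omega^2\log m=O\Big(\frac{q^2L\log^3m}{\nu^2}\Big)\to0.$$

After rescaling the answers, the same bound compares $N(0,\rho I)$ with $N(0,\Sigma)$. The transcripts for $N(0,I)$ and $N(0,\rho I)$ have divergence $O(q(\rho-1)^2)$, which tends to zero in probability by (17).

By Pinsker's inequality and averaging over $G$, the transcripts under $\mathbb P_0$ and $\mathbb P_3$ are close. Since $\mathbb P_3$ is close to $\mathbb P_1$, the lemma follows. ∎
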